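\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\title{Feedback Capacity of a Class of Diamond Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Ccut}{C_{\mathrm{cut}}}

\begin{document}
\maketitle

\begin{abstract}
We consider the discrete memoryless diamond channel with one noisy relay, one noiseless relay and two rate-limited links to the receiver, whose capacity was found by Kang and Ulukus. We ask what happens when the transmitter has perfect causal feedback of the noisy relay's observation. We determine the feedback capacity in single-letter form, for every channel in this class and all link rates. Although the broadcast stage is physically degraded, feedback strictly increases the capacity if and only if the capacity without feedback is below the cut-set bound. The increase is by a factor of at most $4/3$, and we construct channels for which the factor approaches $4/3$. In the binary example of Kang and Ulukus, the feedback capacity lies strictly between the capacity and the cut-set bound.
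\end{abstract}

\newpage
\section{Problem Statement and the Results}
In Schein's diamond channel \cite{Schein:2001}, a transmitter reaches a receiver through two relays. We are concerned with the class in which one relay observes the channel input $X$ itself, the other observes a noisy version $Y$, and the noisy and noiseless relays have links of rates $R_1$ and $R_2$ to the receiver. Kang and Ulukus \cite{Kang:2008} found the capacity of this class and showed that it can be smaller than the cut-set bound. The reason is that a relay which cannot decode spends part of its link on noise.

A transmitter with feedback from the noisy relay knows this noise. Can it help the relay to leave the noise out? Any help has to cross the same noisy channel, where it takes the place of message bits. Moreover, the broadcast channel from $X$ to $(X,Y)$ is physically degraded, so feedback does not enlarge its capacity region \cite{ElGamal:1978}. In this paper, we find the feedback capacity, and we determine when feedback helps and how large the gain can be.

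The model is as follows. The alphabets $\mathcal{X}$ and $\mathcal{Y}$ are finite, the channel $p(y|x)$ is memoryless with capacity $C_0$, and logarithms are to base $2$. We write $[M]=\{1,\dots,M\}$. An $n$-length feedback code consists of
\begin{align}
f_i&: [M]\times\mathcal{Y}^{i-1}\to\mathcal{X},\qquad i=1,\dots,n\\
g&: \mathcal{Y}^n\to [|g|]\\
h&: \mathcal{X}^n\to [|h|]\\
\varphi&: [|g|]\times[|h|]\to[M]
\end{align}
The message $W$ is uniform on $[M]$, the inputs are $X_i=f_i(W,Y^{i-1})$, and the probability of error is $P_e=\Pr(\varphi(g(Y^n),h(X^n))\ne W)$. A nonnegative triple $(R,R_1,R_2)$ is achievable if, for all $\eta>0$ and all large $n$, some code satisfies
\begin{equation}
P_e\le\eta,\quad \tfrac1n\log M\ge R-\eta,\quad \tfrac1n\log|g|\le R_1+\eta,\quad \tfrac1n\log|h|\le R_2+\eta
\end{equation}
The achievable triples form a closed set, which is convex by time sharing. Let $\Cfb(R_1,R_2)$ be the largest achievable $R$, and let $C(R_1,R_2)$ be the same quantity for codes in which $f_i$ ignores $Y^{i-1}$. The cut-set bound is
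\begin{equation}
\Ccut(R_1,R_2)=\max_{p(x)}\min\{H(X),\;R_2+I(X;Y),\;R_1+R_2\}
\end{equation}

By \cite[Theorem 1]{Kang:2008}, a triple is achievable without feedback\footnote{In \cite{Kang:2008}, the argument of $h$ is written as the message, while the converse treats $h$ as a function of $X^n$. The latter is the model used here and in \cite{Lee:2010}.} if and only if
\begin{equation}\label{ku}
\begin{aligned}
R&\le I(U;Y)+H(X|U), &\qquad R_1&\ge I(Z;Y|U,X),\\
R_2&\ge H(X|U,Z), & R_1+R_2&\ge R+I(Z;Y|U,X)
\end{aligned}
\end{equation}
for some distribution $p(u,x)p(y|x)p(z|u,y)$ on finite alphabets. We say that such a distribution has \emph{Markov form}. Our first result is the counterpart of (\ref{ku}) with feedback.

\begin{Theo}\label{capacity}
The triple $(R,R_1,R_2)$ is achievable with feedback if and only if
\begin{align}
R&\le I(U;Y)+H(X|U)-I(Z;X|U,Y)\label{fb1}\\
R_2&\ge H(X|U,Z)\label{fb2}\\
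R_1+R_2&\ge R+I(Z;Y|U,X)\label{fb3}\\
I(Z;X|U,Y)&\le I(U;Y)\label{balance}
\end{align}
for some distribution on finite alphabets of the form
\begin{equation}\label{form}
p(u,x,y,z)=p(u,x)p(y|x)p(z|u,x,y)
\end{equation}
It suffices to take $|\mathcal{U}|\le|\mathcal{X}|+3$ and $|\mathcal{Z}|\le|\mathcal{X}||\mathcal{Y}|+2$.
\end{Theo}

Thus, the description $Z$ which the noisy relay forwards may now depend on $X$. This costs $I(Z;X|U,Y)$ in rate, and the \emph{balance condition} (\ref{balance}) says that the cost is paid out of the layer $U$ which the noisy relay decodes. The next theorem shows that this exchange is profitable whenever the cut-set bound leaves any room.

\begin{Theo}\label{dichotomy}
For every $p(y|x)$ and all $R_1,R_2\ge0$,
\begin{equation}
\Cfb(R_1,R_2)>C(R_1,R_2)\quad\text{if and only if}\quad C(R_1,R_2)<\Ccut(R_1,R_2)
\end{equation}
\end{Theo}

\begin{Theo}\label{gain}
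For every $p(y|x)$ and all $R_1,R_2\ge0$,
\begin{equation}\label{gainbound}
\Cfb\le\Ccut\le\min\left\{\tfrac43\,C,\;\;C+\tfrac14\log|\mathcal{X}|\right\}
\end{equation}
Neither constant can be reduced, even as a bound on $\Cfb$. For every power of two $m\ge16$, there is a channel with $\log|\mathcal{X}|=2m$ such that
\begin{equation}\label{gainexample}
C(m,m)\le\tfrac32 m+O(\log m),\qquad \Cfb(m,m)\ge 2m-10\log m
\end{equation}
\end{Theo}

Sections \ref{secach} and \ref{secconv} prove Theorem \ref{capacity}, and Sections \ref{secdich} and \ref{secgain} prove Theorems \ref{dichotomy} and \ref{gain}. Apart from \cite{Kang:2008}, the closest earlier work is that of Kosut, Effros and Langberg \cite{Kosut:2022}, where an extra node guides the compression at a relay over an extra link. We compare with it in Section \ref{secrem}.

For a distribution of the form (\ref{form}), we will write
\begin{gather}
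\rho\triangleq I(Z;X|U,Y),\qquad N\triangleq I(Z;Y|U,X)\\
A\triangleq I(U;Y)+H(X|U)-\rho,\qquad B\triangleq I(U,Z;Y),\qquad D\triangleq H(X|U,Z)
\end{gather}
Markov form means $\rho=0$. Since $U-X-Y$ is a Markov chain, we have $I(U;Y)+H(X|U)=I(X;Y)+H(X|U,Y)$ and $I(X;Y)+N=B+I(X;Y|U,Z)$. Therefore,
\begin{equation}\label{identity}
A=I(X;Y)+H(X|U,Y,Z)=B+D-N
\end{equation}
In particular, $A\le H(X)$ and $A\le I(X;Y)+D$, so Theorem \ref{capacity} implies $\Cfb\le\Ccut$.

\section{The Achievability}\label{secach}
The noiseless relay alone achieves $(r,0,r)$ for $0\le r\le\log|\mathcal{X}|$. We first reduce the problem to one further point.

\begin{Lem}\label{corner}
If (\ref{fb1}), (\ref{fb2}) and (\ref{fb3}) hold, then there are $\theta\in[0,1]$ and $r\in[0,\log|\mathcal{X}|]$, with $\theta=0$ if $C_0=0$, such that
\begin{equation}\label{timeshare}
R=\theta A+(1-\theta)r,\qquad R_1\ge\theta B,\qquad R_2\ge\theta D+(1-\theta)r
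\end{equation}
\end{Lem}
\emph{Proof}: If $R\le R_2$, take $\theta=0$ and $r=R$. Otherwise $D\le R_2<R\le A$, so $C_0\ge A-D>0$. Take $\theta=(R-R_2)/(A-D)$. The number $R-\theta A=R_2-\theta D$ lies in $[0,(1-\theta)A]$, and we write it as $(1-\theta)r$. By (\ref{identity}) and (\ref{fb3}), $\theta B=R-R_2+\theta N\le R_1$. \hfill$\Box$

\medskip
It remains to achieve $(A,B,D)$ when $C_0>0$ and (\ref{balance}) holds. We use $b$ blocks of length $n$, followed by a short closing phase. After each block, the transmitter selects the description which the noisy relay is to forward, and it sends a bin index of this description in the inner code of the next block.

Fix $\delta>0$. We use the typical sets $\mathcal{T}_\epsilon$ of \cite[Chapters 2 and 3]{ElGamal:2011}, with $\epsilon$ so small that the slack $\gamma$ in the exponents of the typicality estimates is less than $\delta$. The indices have the following lengths in bits:
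\begin{align}
k_U&=\lfloor n(I(U;Y)-\delta)^+\rfloor, & k_X&=\lfloor n(H(X|U)-\delta)^+\rfloor\nonumber\\
k_Z&=\lceil n(I(Z;X,Y|U)+\delta)\rceil, & k_S&=\lceil n(\rho+2\delta)\rceil\\
k_D&=\lceil n(D+\delta)\rceil, & k&=\min\{k_U,k_S\}\nonumber
\end{align}
The balance condition gives
\begin{equation}\label{overflow}
0\le k_S-k\le 3n\delta+2
\end{equation}

\emph{Random codebook generation}: Independently for each block $t\in[b]$, generate the following.
\begin{itemize}
\item Inner codewords $u_t^n(j)$, $j\in\{0,1\}^{k_U}$, i.i.d.\ according to $p(u)$.
\item For each $j$, outer codewords $x_t^n(j,c)$, $c\in\{0,1\}^{k_X}$, and descriptions $z_t^n(j,l)$, $l\in\{0,1\}^{k_Z}$. These are conditionally independent given $u_t^n(j)$, and are drawn letter by letter from $p(x|u)$ and $p(z|u)$, respectively.
\item Uniformly random maps $\sigma_t:\{0,1\}^{k_Z}\to\{0,1\}^{k_S}$ and $\tau_t:\mathcal{X}^n\to\{0,1\}^{k_D}$.
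\end{itemize}

\emph{Encoding at the transmitter}: The message of block $t$ is $(a_t,c_t)$, where $a_t$ has $k_U-k$ bits and $c_t$ has $k_X$ bits. Let $s_0$ be the all-zero string, and let $j_t$ consist of $a_t$ and the first $k$ bits of $s_{t-1}$. Put $U_t^n=u_t^n(j_t)$ and send $X_t^n=x_t^n(j_t,c_t)$. Once the output $Y_t^n$ has been fed back, let $l_t$ be the first $l$ such that
\begin{equation}\label{cover}
(U_t^n,X_t^n,Y_t^n,z_t^n(j_t,l))\in\mathcal{T}_\epsilon
\end{equation}
or a fixed index if there is none. Put $Z_t^n=z_t^n(j_t,l_t)$ and $s_t=\sigma_t(l_t)$.

After block $b$, at most $k_S+b(3n\delta+2)$ bits of $s_1,\dots,s_b$ are unsent, by (\ref{overflow}). Pad them to this length, and send them in the closing phase with a point-to-point code of rate $C_0/2$ and vanishing maximal error probability.

\emph{Processing at the noisy relay}: For each $t$, estimate $j_t$ as the unique $j$ with $(u_t^n(j),Y_t^n)\in\mathcal{T}_\epsilon$. Together with the closing phase, this yields all the $a_t$ and $s_t$. Then estimate $l_t$ as the unique $l$ such that
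\begin{equation}\label{relaytest}
\sigma_t(l)=s_t,\qquad (U_t^n,Y_t^n,z_t^n(j_t,l))\in\mathcal{T}_\epsilon
\end{equation}
Send the estimates of $(a_t,l_t)$, $t\in[b]$.

\emph{Processing at the noiseless relay}: Send $\tau_t(X_t^n)$, $t\in[b]$.

\emph{Decoding}: The receiver computes every $s_t=\sigma_t(l_t)$, and hence every $j_t$, $U_t^n$ and $Z_t^n$. It finds the unique $x^n$ such that
\begin{equation}\label{dectest}
\tau_t(x^n)=\tau_t(X_t^n),\qquad (U_t^n,x^n,Z_t^n)\in\mathcal{T}_\epsilon
\end{equation}
and then the unique $c$ with $x_t^n(j_t,c)=x^n$.

\emph{Probability of error}: The message is recovered if the closing phase is decoded correctly and none of the following events occurs in any block. They are defined with the true indices.
\begin{align*}
E_1&: \text{ no $l$ satisfies (\ref{cover})}\\
E_2&: \ (u_t^n(j),Y_t^n)\in\mathcal{T}_\epsilon\text{ for some $j\ne j_t$}\\
E_3&: \text{ some $l\ne l_t$ satisfies (\ref{relaytest})}\\
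E_4&: \text{ some $x^n\ne X_t^n$ satisfies (\ref{dectest})}\\
E_5&: \ x_t^n(j_t,c)=X_t^n\text{ for some $c\ne c_t$}
\end{align*}
The pair $(j_t,c_t)$ is independent of the codebook of block $t$. Hence, given this pair, $(U_t^n,X_t^n,Y_t^n)$ is i.i.d.\ according to $p(u,x,y)$, and $\Pr(E_1)\to0$ by the covering lemma \cite[Lemma 3.3]{ElGamal:2011}. The maps $\sigma_t$ and $\tau_t$ are independent of the codewords and the output of block $t$ and of $(j_t,c_t,l_t)$. Thus, the union bound gives
\begin{align}
\Pr(E_2)&\le (2^{k_U}-1)\,2^{-n(I(U;Y)-\gamma)}\\
\Pr(E_3)&\le 2^{k_Z-k_S}\,2^{-n(I(Z;Y|U)-\gamma)}\\
\Pr(E_4)&\le 2^{n(D+\gamma)}\,2^{-k_D}\\
\Pr(E_5\cap E_1^c)&\le (2^{k_X}-1)\,2^{-n(H(X|U)-\gamma)}
\end{align}
Since $I(Z;X,Y|U)=I(Z;Y|U)+\rho$, each bound is at most $2^{1-n(\delta-\gamma)}$. For fixed $b$ and $\delta$, there are therefore deterministic codes with $P_e\to0$.

The total length is $nb(1+O(\delta+1/b))$. Per block, the message has $k_U-k+k_X$ bits, the noisy relay sends $k_U-k+k_Z$ bits, and the noiseless relay sends $k_D$ bits. By (\ref{overflow}), these numbers are $nA$, $nB$ and $nD$ up to $O(n\delta+1)$. Letting $n\to\infty$, and then $\delta\to0$ and $b\to\infty$, shows that $(A,B,D)$ is achievable.

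\section{The Converse}\label{secconv}
The converse in \cite{Kang:2008} uses the auxiliary variable $(Y^{i-1},X_{i+1}^n)$. With feedback, future inputs depend on $Y_i$, and this choice violates $U-X-Y$. We use the past alone. Define
\begin{equation}
Z\triangleq g(Y^n),\qquad U_i\triangleq(X^{i-1},Y^{i-1})
\end{equation}
and let $n\epsilon_n\triangleq 1+P_e\log M$. We have
\begin{align}
\log M-n\epsilon_n&\overset{\ref{jfano}}{\le} I(W;X^n,Y^n)\nonumber\\
&=\sum_{i=1}^n \big[I(W;X_i|U_i)+I(W;Y_i|U_i,X_i)\big]\nonumber\\
&\overset{\ref{jdet},\ref{jmem}}{=}\sum_{i=1}^n H(X_i|U_i)\label{conv1}
\end{align}
and
\begin{align}
\log|h|+n\epsilon_n&\overset{\ref{jfano}}{\ge} H(W|Z)\ge I(W;X^n,Y^n|Z)\nonumber\\
&\ge\sum_{i=1}^n I(W;X_i|U_i,Z)\overset{\ref{jdet}}{=}\sum_{i=1}^n H(X_i|U_i,Z)\label{conv2}
\end{align}
and
\begin{align}
\log|g|+\log|h|+n\epsilon_n&\overset{\ref{jfano}}{\ge} H(Z)+H(W|Z)\nonumber\\
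&\overset{\ref{jrelay}}{=}\log M+\sum_{i=1}^n I(Z;Y_i|W,Y^{i-1})\nonumber\\
&\overset{\ref{jdet},\ref{jmem}}{=}\log M+\sum_{i=1}^n \big[H(Y_i|U_i,X_i)-H(Y_i|U_i,X_i,Z,W)\big]\nonumber\\
&\ge\log M+\sum_{i=1}^n I(Z;Y_i|U_i,X_i)\label{conv3}
\end{align}
Finally, we expand the information in $Z$ in two ways:
\begin{align}
\sum_{i=1}^n I(Z;X_i,Y_i|U_i)&=I(Z;X^n,Y^n)\overset{\ref{jrelay}}{=}I(Z;Y^n)\nonumber\\
&=\sum_{i=1}^n I(Z;Y_i|Y^{i-1})\le\sum_{i=1}^n I(U_i,Z;Y_i)\label{conv4}
\end{align}
The marked steps hold for the following reasons.
\begin{enumerate}
\item Fano's inequality gives $H(W|Z,h(X^n))\le n\epsilon_n$.\label{jfano}
\item $X^i$ is a function of $(W,Y^{i-1})$.\label{jdet}
\item The channel is memoryless, so $(W,U_i)-X_i-Y_i$ is a Markov chain.\label{jmem}
\item $Z$ is a function of $Y^n$.\label{jrelay}
\end{enumerate}
Subtracting $\sum_i I(Z;Y_i|U_i)$ from both sides of (\ref{conv4}), we obtain
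\begin{equation}\label{conv5}
\sum_{i=1}^n I(Z;X_i|U_i,Y_i)\le\sum_{i=1}^n I(U_i;Y_i)
\end{equation}

Let $Q$ be uniform on $[n]$ and independent of everything else, and put $U=(Q,U_Q)$, $X=X_Q$ and $Y=Y_Q$. The distribution of $(U,X,Y,Z)$ has the form (\ref{form}). Since $I(U_Q;Y|Q)\le I(U;Y)$, inequality (\ref{conv5}) gives (\ref{balance}). Now (\ref{balance}) is the same as $H(X|U)\le A$. Hence (\ref{conv1}), (\ref{conv2}) and (\ref{conv3}) give (\ref{fb1}), (\ref{fb2}) and (\ref{fb3}), up to terms which vanish as $\eta\to0$ and $n\to\infty$.

By (\ref{identity}), the four conditions depend only on $p(x)$ and on
\begin{equation}\label{four}
H(X|U),\quad H(X|U,Z),\quad H(X|U,Y,Z),\quad H(Y|U,X,Z)
\end{equation}
We apply the support lemma \cite[Appendix C]{ElGamal:2011} twice. For each $u$, we reduce $Z$ to $|\mathcal{X}||\mathcal{Y}|+2$ values, preserving $p(x,y|u)$ and the last three entropies. We then reduce $U$ to $|\mathcal{X}|+3$ values, preserving $p(x)$ and all of (\ref{four}). The distributions on these alphabets form a compact set, and passing to a limit completes the proof of Theorem \ref{capacity}.

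\section{The Strict Increase}\label{secdich}
We first note that any distribution of the form (\ref{form}), balanced or not, yields an achievable triple.

\begin{Lem}\label{mix}
If $C_0>0$, then for every distribution of the form (\ref{form}), the triple
\begin{equation}\label{mixtriple}
\kappa\,(A+\rho,\;B+\rho,\;D),\qquad \kappa\triangleq\frac{C_0}{C_0+\rho}
\end{equation}
is achievable with feedback.
\end{Lem}
\emph{Proof}: With probability $\kappa$, use the given distribution. Otherwise, let $X$ achieve $C_0$, let $U=X$, and let $Z$ be constant. Include the choice in $U$. In the mixture, $\rho$, $D$ and $N$ are multiplied by $\kappa$, and the mutual information between $U$ and $Y$ is at least $\kappa I(U;Y)+(1-\kappa)C_0=\kappa(I(U;Y)+\rho)$. Hence the mixture satisfies (\ref{balance}), and by (\ref{identity}) it satisfies (\ref{fb1})--(\ref{fb3}) for the triple (\ref{mixtriple}). \hfill$\Box$

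\medskip
Since $C\le\Cfb\le\Ccut$, to prove Theorem \ref{dichotomy} we assume that $\Cfb=C$ at $(R_1,R_2)$, and we show that $C\ge\Ccut$ there. If $R_1=0$ or $C_0=0$, the noiseless relay alone meets the cut-set bound. If $R_2=0$, decoding at the noisy relay meets it. So let $R_1$, $R_2$ and $C_0$ be positive.

\emph{A supporting plane}: The function $\Cfb$ is concave and nondecreasing. Hence there are $\lambda_1,\lambda_2\ge0$ such that every triple $(R',R_1',R_2')$ achievable with feedback satisfies
\begin{equation}\label{plane}
R'-\lambda_1R_1'-\lambda_2R_2'\le\Phi^*\triangleq C-\lambda_1R_1-\lambda_2R_2
\end{equation}
If $\lambda_2=0$, the triple $(\log|\mathcal{X}|,R_1,\log|\mathcal{X}|)$ shows that $C\ge\log|\mathcal{X}|\ge\Ccut$. Suppose $\lambda_1=0$. For any $p(x)$, take $Z=Y$, and let $U$ be an erased version of $X$ with $H(X|U,Y)=\min\{R_2,H(X|Y)\}$. Then $\rho=0$, $D\le R_2$ and $A=\min\{R_2+I(X;Y),H(X)\}$. The triple $(A,R_1',R_2)$ is achievable for large $R_1'$, so $C\ge A$, and again $C\ge\Ccut$.

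From now on, $\lambda_1,\lambda_2>0$. Define $\Phi(p)\triangleq A-\lambda_1B-\lambda_2D$. By Lemma \ref{mix} and (\ref{plane}), every $p$ of the form (\ref{form}) satisfies
\begin{equation}\label{penalty}
\Phi(p)\le\Phi^*+K\rho(p),\qquad K\triangleq\Phi^*/C_0+\lambda_1
\end{equation}
By (\ref{ku}) and Lemma \ref{corner}, there is a $p$ of Markov form for which (\ref{timeshare}) holds with $R=C$. Then
\begin{equation}
\Phi^*\le\theta\,\Phi(p)+(1-\theta)(r-\lambda_2r)\le\Phi^*
\end{equation}
Since $\lambda_1,\lambda_2>0$, both inequalities in (\ref{timeshare}) must be equalities, and (\ref{identity}) gives
\begin{equation}\label{deficit}
C=R_1+R_2-\theta N
\end{equation}
If $\theta=0$, we are done. Otherwise $\Phi(p)=\Phi^*$, and we will show that $N=0$.

Fix $u$ with $p(u)>0$, and let $p_u$ be the distribution of $(X,Y,Z)$ given $U=u$. Call $x$ and $y$ \emph{adjacent} if $p_u(x,y)>0$. We perturb $p_u$ in two ways. Both preserve $p_u(x,y)$, so (\ref{penalty}) applies to them.

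\emph{The first perturbation}: We claim that, for adjacent $x$ and $y$,
\begin{equation}\label{support}
p_u(x,z)>0\quad\Longrightarrow\quad p_u(x,y,z)>0
\end{equation}
Suppose that $p_u(x,z)>0$ and $p_u(x,y,z)=0$. Since $p$ has Markov form, $p_u(y,z)=0$. Choose $z'$ with $p_u(x,y,z')>0$, and move a small mass $t>0$ from $(x,y,z')$ to $(x,y,z)$. The distributions of $(X,Y,Z)$ and $(Y,Z)$ each acquire a new atom of mass $t$, so both entropies increase by $t\log(1/t)+O(t)$. The distributions of $(X,Z)$ and $Z$ keep their supports, so their entropies change by $O(t)$. Consequently $\rho$, $A$ and $D$ change by $O(t)$, while $B$ decreases by $p(u)\,t\log(1/t)+O(t)$. As $\lambda_1>0$, this contradicts (\ref{penalty}) for small $t$.

\emph{The second perturbation}: This perturbation is of the kind used in \cite{Kosut:2022}. Let $x\ne x'$ be adjacent to the same $y$. By (\ref{support}) and the Markov form, $p_u(\cdot|x)$ and $p_u(\cdot|x')$, as distributions of $Z$, both have support $\{z:p_u(y,z)>0\}$. Take $z\ne z'$ in this set. Add $t$ to the masses of $(x,y,z)$ and $(x',y,z')$, and subtract $t$ from those of $(x,y,z')$ and $(x',y,z)$. All four masses are positive, so $t$ may have either sign.

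The distribution of $(Y,Z)$ does not change, and neither does $B$. The quantity $\rho$ is smooth in $t$, nonnegative, and zero at $t=0$. Hence $\rho=O(t^2)$, and $A$ changes by $O(t^2)$. The change in $D$ is
\begin{equation}
-t\,p(u)\log\frac{p_u(x,z)\,p_u(x',z')}{p_u(x,z')\,p_u(x',z)}+O(t^2)
\end{equation}
As $\lambda_2>0$, (\ref{penalty}) forces the logarithm to vanish. Therefore $p_u(z|x)=p_u(z|x')$ for all $z$.

\emph{Removing the noise}: Consider $\tilde p\triangleq p(u,x)p(y|x)p(z|u,x)$. We have just shown that $p(z|u,x)$ is the same for all $x$ adjacent to a given $y$, so $\tilde p$ has Markov form. It has the same marginals on $(U,X,Y)$ and $(U,X,Z)$ as $p$, and thus the same $A$ and $D$. Under $\tilde p$, we have $I(Z;Y|U,X)=0$. By (\ref{identity}),
\begin{equation}
\Phi(\tilde p)=\Phi(p)+\lambda_1N=\Phi^*+\lambda_1N
\end{equation}
Now (\ref{penalty}) gives $N=0$, and (\ref{deficit}) gives $C=R_1+R_2\ge\Ccut$. This proves Theorem \ref{dichotomy}.

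\section{The Largest Gain}\label{secgain}
\emph{The upper bound}: We may assume $L\triangleq\log|\mathcal{X}|>0$. Let $r=\min\{R_2/L,1\}$ and $c=C_0/L$. Use the noiseless relay alone for a fraction $r$ of the time, and let the noisy relay decode for the rest. This gives
\begin{equation}
C\ge rL+\min\{R_1,(1-r)C_0\}
\end{equation}
If the minimum is $R_1$, then $C=\Ccut$. Otherwise, with $s=\min\{1,r+c\}$,
\begin{equation}
\Ccut/L\le s,\qquad C/L\ge r+c-rc\ge s-s^2/4
\end{equation}
Here we used $rc\le s^2/4$ when $r+c\le1$, and $(1-r)(1-c)\le1/4$ when $r+c>1$. Since $s\le1$, (\ref{gainbound}) follows.

\emph{The channel}: The noisy relay will receive a table with one informative entry, hidden among random ones. Without feedback, no input distribution of high entropy should reveal which entry it is. For this we use a randomness extractor, obtained by the usual probabilistic argument; see \cite{Radhakrishnan:2000}. Let $m\ge16$ be a power of two, $\mu=m+\log m$ and $\mathcal{X}=\{0,1\}^{2m}$. Let $J$ be uniform on $[m^4]$ and independent of $X$. Distances are in total variation.

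\begin{Lem}\label{extractor}
There are maps $e_j:\mathcal{X}\to\{0,1\}^{\mu}$, $j\in[m^4]$, with the following property. For every $\ell\in[\mu]$ and every $X$ with $\max_xp(x)\le m^{-3}2^{-\ell}$, the pair formed by $J$ and the first $\ell$ bits of $e_J(X)$ is within $1/m$ of uniform.
\end{Lem}
\emph{Proof}: Choose all values $e_j(x)$ independently and uniformly. Fix $\ell$, and put $F=m^32^\ell$. Every admissible $p(x)$ is a mixture of uniform distributions on sets of size $F$, so it suffices to treat these. Fix such a set and a test set in $[m^4]\times\{0,1\}^\ell$. The probability of the test set is an average of $m^4F$ independent indicators. By Hoeffding's inequality, it exceeds its value under the uniform distribution by more than $1/m$ with probability at most $\exp(-2m^2F)$. There are at most $2^{2mF}$ sets of size $F$, and $2^{mF}$ test sets. Hence the property fails for this $\ell$ with probability at most $\exp(-m^2F)\le\exp(-m^5)$. The sum over $\ell$ is less than one. \hfill$\Box$

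\medskip
Write $E=e_J(X)=(\alpha,\beta)$, with an address $\alpha\in[m]$ and a content $\beta\in\{0,1\}^m$. The channel output is
\begin{equation}
Y=(J,T),\qquad T=(T_1,\dots,T_m)
\end{equation}
where $T_\alpha=\beta$, and the other entries are independent and uniform on $\{0,1\}^m$. Since $H(Y|X)=\log|\mathcal{Y}|-m$, we have $C_0\le m$. Since $(Y,\alpha)$ determines $(J,E)$, every input distribution satisfies
\begin{equation}\label{equiv}
H(X|Y)\le H(X|J,E)+\log m=H(X)-H(E|J)+\log m
\end{equation}

We need a standard continuity bound. If two distributions of a pair $(S,V)$ are within distance $\epsilon$, then their conditional entropies satisfy
\begin{equation}\label{cont}
|H(S|V)-H'(S|V)|\le\epsilon\log|\mathcal{S}|+1
\end{equation}
Indeed, both are mixtures with a common component of weight $1-\epsilon$. If $H_0$ is the conditional entropy of this component, then both entropies lie between $(1-\epsilon)H_0$ and $(1-\epsilon)H_0+\epsilon\log|\mathcal{S}|+1$. In particular, under the hypothesis of Lemma \ref{extractor},
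\begin{equation}\label{extent}
H(E|J)\ge\ell-3
\end{equation}

\emph{The rate with feedback}: For uniform $X$, we may take $\ell=\mu$. Then (\ref{equiv}) and (\ref{extent}) give $C_0\ge m-3$ and $H(X|J,E)<m$.

Send $2mn$ message bits uncoded in $n$ channel uses. From the feedback, the transmitter learns $J^n$ and computes the $n$ addresses. It sends them in $\lceil5n(\log m)/m\rceil$ further uses, at a rate of at most $m/5<C_0$. The noisy relay then forwards $(J^n,E^n)$, which takes $n(m+5\log m)$ bits. The noiseless relay sends $nm$ bits, which suffice to recover $X^n$ by the Slepian--Wolf theorem. Both link rates are at most $m$, so
\begin{equation}
\Cfb(m,m)\ge\frac{2m}{1+5(\log m)/m}\ge 2m-10\log m
\end{equation}

\emph{The rate without feedback}: We claim that every distribution $p(x)p(y|x)p(z|y)$ satisfies
\begin{equation}\label{claim}
H(X|Y)\le\frac12H(X|Z)+\frac{I(Z;Y|X)}{m-1}+O(\log m)
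\end{equation}
with an absolute constant. Suppose first that $X$ takes $2^s$ values, for a real $s\ge0$, each with probability at most $2^{1-s}$. Let $\ell=\lfloor s-1-3\log m\rfloor$. If $\ell<\mu$, then (\ref{extent}) holds, trivially so if $\ell<1$. Hence (\ref{equiv}) gives $H(X|Y)\le4\log m+5$, as required.

If $\ell\ge\mu$, then $(J,E)$ is within $1/m$ of uniform. Since $H(X)\le2m$, (\ref{equiv}) and (\ref{extent}) give
\begin{equation}\label{half}
H(X|Y)\le H(X)-m+3\le\tfrac12H(X|Z)+\tfrac12I(X;Z)+3
\end{equation}
To bound $I(X;Z)$, let primes refer to the distribution in which $(J,E)$ is exactly uniform, and $(T,Z)$ is generated from $(J,E)$ as before. Under this distribution, the entries of $T$ are independent given $J$, and $\alpha$ is independent of $(J,T,Z)$. As in the familiar one-way communication bound for the index function,
\begin{align}
m\,I'(E;Z|J)&=\sum_{i=1}^m I'(T_i;Z|J)\le I'(T;Z|J)\nonumber\\
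&=I'(E;Z|J)+I'(T;Z|J,E)\label{index}
\end{align}
The two distributions of $(J,E,T,Z)$ are within $1/m$. By (\ref{cont}), removing the primes changes $I'(E;Z|J)$ by at most $6$, and $I'(T;Z|J,E)$ by at most $2m+2$. Also, $X$ is independent of $J$, and $X-(J,E)-(T,Z)$ is a Markov chain. Hence
\begin{equation}
I(X;Z)\le I(X;Z|J)=I(E;Z|J),\qquad I(T;Z|J,E)=I(T;Z|J,X)\le I(Z;Y|X)
\end{equation}
With (\ref{index}), this gives $I(X;Z)\le I(Z;Y|X)/(m-1)+9$, and (\ref{half}) implies (\ref{claim}).

For a general $p(x)$, let $\Lambda=\min\{\lfloor-\log p(X)\rfloor,3m\}$. Conditioning on $\Lambda$ preserves $p(y|x)$ and $p(z|y)$. Given any value $\Lambda<3m$, the nonzero input probabilities differ by a factor of at most two, so the case above applies. The value $\Lambda=3m$ has probability at most $2^{-m}$, and contributes at most $2m2^{-m}$ to $H(X|Y,\Lambda)$. We average over $\Lambda$, and use $H(X|Y)\le H(X|Y,\Lambda)+\log(3m+1)$, $H(X|Z,\Lambda)\le H(X|Z)$ and $I(Z;Y|X,\Lambda)=I(Z;Y|X)$. This proves (\ref{claim}).

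Finally, take a distribution of Markov form which satisfies (\ref{ku}) with $R_1=R_2=m$, so that $N\le m$ and $D\le m$. Applying (\ref{claim}) given each value of $U$, we obtain
\begin{equation}
R\le I(X;Y)+H(X|U,Y)\le m+\frac D2+\frac{N}{m-1}+O(\log m)\le\frac32m+O(\log m)
\end{equation}
This establishes (\ref{gainexample}) and completes the proof of Theorem \ref{gain}.

\section{Remarks}\label{secrem}
We close with the binary case and with the relation to earlier work.
\begin{enumerate}
\item Let $p(y|x)$ be binary symmetric with crossover probability $q\in(0,1/2)$, and let $h_2$ be the binary entropy function. The example of \cite{Kang:2008} has $h_2(q)=R_1=R_2=1/2$, and it is shown there that $C<\Ccut=1$. In this example,
\begin{equation}
C<\Cfb<\Ccut
\end{equation}
The first inequality follows from Theorem \ref{dichotomy}. For the second, suppose that $R=1$ satisfies the conditions of Theorem \ref{capacity}. Since $A=H(X)-I(U,Z;X|Y)$, (\ref{fb1}) forces $\rho=0$, and (\ref{fb3}) forces $N=0$. Then (\ref{ku}) holds with $R=1$, a contradiction.

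\item At other link rates, feedback closes the gap entirely. For the binary symmetric channel, consider the cut-set value $R=C_0+R_2$. By (\ref{identity}), conditions (\ref{fb1})--(\ref{fb3}) then force
\begin{equation}\label{forced}
X\text{ uniform},\qquad I(X;Y|U,Z)=0,\qquad D=R_2,\qquad R_1\ge C_0+N=B
\end{equation}
Suppose that the distribution has Markov form, and that $X$ is not constant given $U=u$. Then $p(x|u,y,z)=p(x|u,y)$ differs for the two values of $y$, so by (\ref{forced}), $Z$ determines $Y$ given $U=u$. Such a $u$ contributes $p(u)h_2(q)$ to $N$, and at most that to $D$. The other values of $u$ contribute nothing to $D$. Thus $N\ge D$, and without feedback we need $R_1\ge C_0+R_2$.

Now write $1-2q=(1-2a)(1-2b)$ with $0<a,b<q$. Let $U$ be constant and $X$ uniform, and let $X\to Z\to Y$ be a cascade of binary symmetric channels with crossover probabilities $a$ and $b$. Then $\rho=h_2(q)-h_2(a)$ and
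\begin{equation}\label{cascade}
(A,B,D)=\big(C_0+h_2(a),\;1-h_2(b),\;h_2(a)\big)
\end{equation}
Lemma \ref{mix} shows that $\Cfb=C_0+R_2$ at
\begin{equation}
R_2=\frac{C_0\,h_2(a)}{1-h_2(a)},\qquad R_1=C_0+\frac{h_2(q)-h_2(b)}{h_2(a)}\,R_2
\end{equation}
Since $q-b\le a$, the coefficient of $R_2$ tends to zero with $a$. Hence, as $R_2\to0$, feedback lowers the required excess $R_1-C_0$ from at least $R_2$ to $o(R_2)$.

\item The balance condition cannot be dropped from Theorem \ref{capacity}. The triple (\ref{cascade}) satisfies (\ref{fb1})--(\ref{fb3}), but it is not achievable. To see this, take any distribution for which it satisfies (\ref{fb1})--(\ref{fb3}). Put $\xi=\mathbb{E}[(-1)^X|U,Z]$, $\zeta=\mathbb{E}[(-1)^Y|U,Z]$, $\xi_0=1-2a$ and $\zeta_0=1-2b$.

The function $1-h_2((1-v)/2)$ is increasing and strictly convex in $v^2$. Hence (\ref{forced}) gives $\mathbb{E}\xi^2\le\xi_0^2$, $\mathbb{E}\zeta^2\le\zeta_0^2$ and $\mathbb{E}\xi\zeta=1-2q=\xi_0\zeta_0$. Equality must hold in the inequalities of Jensen and Cauchy--Schwarz, so $(\xi,\zeta)=S(\xi_0,\zeta_0)$ for a random sign $S$. The chain $U-X-Y$ gives $\zeta_0\mathbb{E}[S|U]=\xi_0^2\zeta_0\mathbb{E}[S|U]$, so $\mathbb{E}[S|U]=0$ and $U$ is independent of $X$. Thus $I(U;Y)=0$, while $\rho=h_2(q)-h_2(a)>0$.

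\item Little feedback is needed for a gain. By time sharing, the strict increase in Theorem \ref{dichotomy} persists if only an arbitrarily small positive fraction of the outputs is fed back. Wu and Wigger \cite{WuWigger:2013} show a gain at any positive feedback rate for strictly less noisy broadcast channels. In Section \ref{secgain}, only $J$ has to be fed back, so $O(\log\log|\mathcal{X}|)$ feedback bits per channel use bring $(\frac14-o(1))\log|\mathcal{X}|$ bits of capacity. We have not determined the capacity for a general feedback rate. In the other direction, the converse remains valid if $h$ depends on $(X^n,Y^n)$, so additional feedback of $Y$ to the noiseless relay brings nothing.

\item Without feedback, the result of \cite{Kang:2008} was extended to tree networks by Lee and Chung \cite{Lee:2010}. Tandon and Ulukus \cite{Tandon:2010} solved related models with partially separated relays, and a recent upper bound for two noisy relays is given in \cite{Gunduz:2026}. For the relay channel with feedback from the receiver to the relay, the capacity equals the cut-set bound \cite{Cover:1979}. For feedback to the transmitter alone, achievable rates are given in \cite{Gabbai:2006,Wu:2015}. In the network studied here, such feedback leads to a single-letter capacity which can differ from both the capacity without feedback and the cut-set bound.

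\item The superposition structure of our scheme is that of \cite[Theorem 7]{Cover:1979} and \cite{Kang:2008}. Sending, in the next block, a lossy description of the past inputs and fed-back outputs is an idea used by Shayevitz and Wigger \cite{Shayevitz:2013} for broadcast channels. Condition (\ref{balance}) is in the spirit of the dependence balance bounds of Hekstra and Willems \cite{Hekstra:1989}.

Kosut, Effros and Langberg \cite{Kosut:2022} let the description at a relay violate the Markov condition, at a cost given by a conditional mutual information. They also observed that a perturbation which preserves the support has a second-order cost and can have a first-order gain. In their model, a cooperation facilitator pays the cost over a separate link, and the results are an achievable rate and sufficient conditions for improvement. Here the cost is paid through the noisy channel, and there is a matching converse. The first perturbation in Section \ref{secdich} enlarges the support. It is what lets Theorem \ref{dichotomy} cover zero transition probabilities and deterministic compression, the two cases left aside by \cite[Corollary 3]{Kosut:2022}.
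\end{enumerate}

\end{document}
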